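# Two Ways to Loop a Transformer: Residual Scaling from the Spectrum of the Carry

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped Transformer applies one stack of layers $N$ times. Loop-$\mu$P scales its residual branches by $1/N$ and attributes this factor to weight sharing, whereas untied networks admit every exponent in $[1/2,1]$. We show that the factor is set by the *carry*, the map that passes the residual stream from one loop to the next. If the carry is a fixed orthogonal matrix whose spectrum has dimension $d$, the critical multiplier is $N^{-(1-d/2)}$. The usual model has $d=0$.

For carries with regular spectrum, we classify the stable and nontrivial parameterizations of nonlinear pre-norm Transformers under SGD and Muon-type optimizers, apart from one boundary line. At $d=1$, a cyclic shift removes the effect of weight sharing: at infinite width, the looped Transformer trains exactly like the untied Transformer with $N$ times as many layers. For $0<d<1$, an obstruction from additive combinatorics makes GELU and SiLU act as linear activations throughout training as $N\to\infty$. Among regular carries, exactly two critical multipliers are therefore compatible with these nonlinearities, $1/N$ and $1/\sqrt N$.

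## 1 Introduction

Looped Transformers gain depth without gaining parameters by running one stack $N$ times (Dehghani et al., 2019; Geiping et al., 2025). To increase $N$ without retuning, one must know how the branch multiplier $c\propto N^{-\alpha}$ and the learning rate should depend on it. For untied networks, the admissible exponents fill $[1/2,1]$ (Yang et al., 2024; Dey et al., 2025).

Wang et al. (2026) asked whether loops admit the same range. Their answer, Loop-$\mu$P, is that only $\alpha=1$ works, because shared weights write aligned increments. They prove this for linear networks trained with SGD and give conditional arguments for nonlinear ones.

However, the alignment has two causes. The weights are shared, and the stream passes between loops through the identity, so every loop reads and writes in the same coordinates. Several architectures already change the second ingredient. We ask which scalings weight sharing itself permits.

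We answer by multiplying the stream by a fixed orthogonal matrix $S$ after each loop. The network still repeats one map and has no new trainable parameters. Three results follow.

- **The spectrum of $S$ sets the exponent.** For every carry, the critical exponent is $1-d/2$. For regular carries, this scaling is stable and nontrivial in training, with an SGD learning rate of order one (Theorems 1 and 2).
- **A shift turns loops into depth.** If $S$ shifts the coordinates cyclically, the infinite-width training dynamics are those of the untied network (Theorem 3).
- **Only the endpoints can stay nonlinear.** For regular carries with $0<d<1$, a GELU or SiLU network asymptotically trains as if its activation were $z/2$ (Theorem 4).

The proofs cover attention and normalization, and they assume nothing about the trained trajectory. As in Wang et al., the width grows first and the number of steps is fixed.

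## 2 Related Work

**Looped Transformers.** The closest work is Wang et al. (2026), whose desiderata we adapt. Xu et al. (2026) adopt its factor $1/N$. DeepLoop (Li et al., 2026) bounds first-order updates in terms of a free alignment coefficient. The quantity $\Lambda_N$ below plays a similar role and is computed from the architecture. Zhu and Li (2026) derive width limits of looped pre-norm Transformers at initialization.

Placing a linear map between loops is not our idea. Geiping et al. (2025) use an adapter, Prairie et al. (2026) a stable transition matrix, and Zemtsov et al. (2026) a contracting, blockwise conformal map. Cheung et al. (2019) use orthogonal keys to store several models in one weight matrix, which is the intuition behind Theorem 3.

**Depth scaling.** Depth-$\mu$P is due to Yang et al. (2024) and Bordelon et al. (2024). Rigorous training limits for untied networks include Chaintron et al. (2026) and, in the linear case, Zhang and Hayou (2026). Intermediate exponents also arise from correlated initializations of untied layers (Marion et al., 2025; Benning et al., 2026). Here the layers are identical at all times, and the exponent comes from the carry.

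**Tools.** Our width limit uses Gaussian conditioning (Bolthausen, 2014; Yang, 2020) and is a nonlinear analogue of the Fock representation in Wang et al. The estimates (2) and (8) are forms of the inequalities of Strichartz (1990) and Kato (1966). Dyatlov and Zahl (2016) and Cladek and Tao (2021) prove power savings for the additive energy of Ahlfors regular measures. Lemma 11 is a qualitative variant that needs only the upper mass bound.

## 3 Loop Scaling with an Orthogonal Carry

### 3.1 Setup

**Model.** For $x,y\in\mathbb R^n$, write $\langle x,y\rangle=x^{\mathsf T}y/n$, $|x|^2=\langle x,x\rangle$ and $x\otimes y=xy^{\mathsf T}/n$. An input $\zeta$ has $m$ tokens $\zeta_i\in\mathbb R^{n_0}$, and the states start at $x_i=U\zeta_i$. The stack has $L$ residual branches, at least one of which is an MLP. Each branch has its own $n\times n$ matrices, shared across loops, and computes

$$
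\hat x_i=\frac{x_i}{\nu_i},\quad \nu_i=\sqrt{|x_i|^2+\epsilon_0},\qquad h_i^j=W_j\hat x_i,\qquad u=\Phi(h),\qquad x_i\leftarrow x_i+c\,W_O^{\mathsf T}u_i,
$$

where $\epsilon_0>0$ is fixed.

- An attention branch has input matrices $j=Q,K,V$ and $u_i=\sum_{i'}A_{ii'}h^V_{i'}$. Here $A$ is the row softmax of $\langle h^Q_i,h^K_{i'}\rangle$, with any fixed bias or mask.
- An MLP branch has one input matrix $j=I$ and $u_i=\mathrm{MS}\,\phi(\mathrm{MS}\,h_i)$, where $\mathrm{MS}$ subtracts the coordinate mean. The outer $\mathrm{MS}$ is that of Wang et al. The inner one centers the backward signal.

We assume that $\phi\in C^3$, that $\phi',\phi'',\phi'''$ are bounded, and that $\mathbb E\phi'(G)>0$ for centered Gaussians $G$ of variance at most one. GELU, SiLU, tanh and positive multiples of the identity qualify.

After each loop we set $x_i\leftarrow Sx_i$. Let $x^r$ be the state after $r$ loops, and let $y^r=S^{-r}x^r$ be that state with the rotation removed. The output is $f(\zeta)=\langle v,y^N_m\rangle$.

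**Initialization and limits.** All entries are independent. Those of the frozen $U$ and $v$ are $\mathcal N(0,1)$, and those of the trained matrices are $\mathcal N(0,1/n)$. Since $S^Nv$ has the law of $v$, the output is an ordinary $\mu$P readout. We take $n\to\infty$ and then $N\to\infty$.

**The carry.** The matrix $S=S_n$ is deterministic and orthogonal. Its eigenvalue distribution converges to a measure $\mu$ on the unit circle, with real moments $\hat\mu(k)=\lim n^{-1}\operatorname{tr}S^k$. Define

$$
R_N=\big(\hat\mu(r-r')\big)_{0\le r,r'<N},\qquad \Lambda_N=\|R_N\|_{\rm op},\qquad \Xi_N=\|R_N\|_{\rm F}^2,\qquad 1-d=\limsup_{N\to\infty}\frac{\log\Lambda_N}{\log N}.
$$

By Lemma 5, the *dimension* $d\in[0,1]$ is the supremum of the $d'$ such that $\mu(I)=O(|I|^{d'})$ over all arcs $I$. We call the carry *regular* if $\Lambda_N\asymp N^{1-d}$ and $\Xi_N\asymp N^{2-d}$. The same lemma gives three classes of regular carries.

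- If $\mu$ has an atom, then $d=0$. This includes $S=I$.
- If $\mu$ has a bounded density, then $d=1$. This includes the cyclic shift, for which $R_N=I$.
- If $\mu$ is Ahlfors regular, then $d$ is its dimension. Planar rotations with angles from a Cantor set realize every $d\in(0,1)$.

**Training.** A parameterization $(\alpha,\gamma)$ sets $c=c_0N^{-\alpha}$ and $s=\eta N^{-\gamma}$. For each matrix, with loss gradient $G_t$ at step $t$, the update is

$$
\widetilde G_t=\frac{G_t}{c\Lambda_N},\qquad \widehat G_t=\sum_{t'\le t}\pi_{tt'}\widetilde G_{t'},\qquad W_{t+1}=W_t-s\,\widehat G_t\,\psi(\widehat G_t^{\mathsf T}\widehat G_t). \tag{1}
$$

A *routine* fixes finitely many steps, their batches and $C^1$ losses, the constants $\eta>0$ and $\pi_{tt'}$, and $\psi\in C^1[0,\infty)$. The choice $\psi=1$ gives SGD with optional momentum, and $\psi(z)=(z+\epsilon)^{-1/2}$ gives a smoothed Muon (Jordan et al., 2024). For $S=I$, the exponents are those of Wang et al.

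### 3.2 Desiderata for hyperparameter transfer

Let $b=n\nabla_xf$ denote the backward signal. All bounds below are uniform over loop positions.

**Definition 1 (Stability).** A parameterization is *stable at initialization* if $|x|,|b|=O(1)$ on every input at step zero. It is *stable* if, for every routine, step and input, the following are $O(1)$:

- the norms $|x|$ and $|b|$;
- the update norms $\|W_{t+1}-W_t\|_{\rm op}$;
- the linearized response $\sum_W\langle\nabla_Wf_t,W_{t+1}-W_t\rangle_{\rm F}$.

These bounds imply the bounds on preactivations and outputs that Wang et al. require. The operator-norm condition follows Yang et al. (2023).

**Definition 2 (Nontriviality).** A parameterization is *trivial* if $f_t(\zeta)-f_0(\zeta)\to0$ for every routine, step and input. Otherwise it is *nontrivial*.

**Definition 3 (Feature diversity).** The initialization has diversity exponent $\kappa$ if $|y_i^{r+k}-y_i^r|\asymp(k/N)^{1-\kappa}$ for $0\le r<r+k\le N$, whenever $\zeta_i\ne0$.

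A heuristic locates the critical scale. In a linear branch, loops $r$ and $r'$ read inputs with overlap $\hat\mu(r-r')$. Their outputs are then rotated apart, which contributes the same factor again. The total increment thus has squared size $c^2\Xi_N$, which for a regular carry is of order one at $\alpha=1-d/2$.

### 3.3 Classification of loopwise parameterizations

**Theorem 1 (Critical exponent).** Consider any carry, and let $d$ be its dimension.

1. If $\alpha>1-d/2$, initialization is stable and $\max_r|y_i^r-y_i^0|\to0$.
2. If $\alpha<1-d/2$, the initial residual stream is unbounded on every nonzero input.
3. If the carry is regular and $\alpha=1-d/2$, initialization is stable and $\kappa=d/2$.

**Theorem 2 (Training).** Let the carry be regular and $\alpha\ge1-d/2$. If $\gamma=0$, assume that $d=0$ or that $S$ is the shift. The parameterization is stable if and only if $\gamma\ge0$ and $\alpha+\gamma\ge1$. A stable parameterization is nontrivial if and only if $\alpha+\gamma=1$.

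Each regular carry therefore has exactly one stable and nontrivial parameterization whose initial features move across loops. We call it *critical*:

$$(\alpha,\gamma)=\left(1-\tfrac d2,\ \tfrac d2\right).$$

For the shift, the stable and nontrivial exponents are exactly $\alpha\in[1/2,1]$, as for depth. The next theorem explains this. The *untied network* has $N$ independently initialized stacks and no carry, and each of its matrices is trained by (1) with $\Lambda_N$ replaced by $1$.

**Theorem 3 (A shift turns loops into depth).** Fix $N$, $c$, $s$ and a routine. Suppose that $\hat\mu(k)=0$ for $0<k<N$, as for the cyclic shift. As $n\to\infty$, the looped and untied networks have the same deterministic limits for all outputs, losses and attention weights, at every step and on every input.

The two networks thus have the same limiting loss as a function of the hyperparameters. Any infinite-width transfer statement across depth for this model also holds across loop counts.

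**Theorem 4 (Only the endpoints can stay nonlinear).**

1. Let $\phi(z)-z/2$ be even, as for GELU and SiLU. Let the carry be regular with $0<d<1$, and take any stable parameterization with $\gamma>0$. Let $f'_t$ be the output of the network with activation $z/2$ under the same routine. Then, at every step and on every input,
$$f_t(\zeta)-f'_t(\zeta)\to0,\qquad\text{and hence}\qquad f_t(\zeta)+f_t(-\zeta)\to0.$$
2. Let $\phi$ be GELU or SiLU, and let $S$ be the identity or the shift, with its critical parameterization. If $\zeta_m\neq0$, there is a one-step SGD routine with $\liminf_N|f_1(\zeta)+f_1(-\zeta)|>0$.

### 3.4 Recipe for looped Transformers

The table lists the critical parameterizations. The raw SGD rate $s/(c\Lambda_N)$ is of order one in every row.

| Carry | Multiplier $c$ | Update size $s$ | Diversity $\kappa$ | GELU as $N\to\infty$ |
|---|---|---|---|---|
| Identity (Loop-$\mu$P) | $N^{-1}$ | $1$ | $0$ | nonlinear |
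| Regular, $0<d<1$ | $N^{-1+d/2}$ | $N^{-d/2}$ | $d/2$ | linear |
| Cyclic shift (Depth-$\mu$P) | $N^{-1/2}$ | $N^{-1/2}$ | $1/2$ | nonlinear |

## 4 Conclusion

Weight sharing alone does not determine residual scaling. Loop-$\mu$P and Depth-$\mu$P are the two ends of one rule, $c\asymp(N\Lambda_N)^{-1/2}$, and both occur in networks that repeat a single map. The regular carries between them train stably but lose the nonlinearity of GELU and SiLU.

**Guide to the appendix.** Appendix A states the limitations, and Appendix B collects tools. Appendix C constructs the width limit and proves Theorem 3. Appendix D proves Theorems 1 and 2, and Appendix E proves Theorem 4.

## A Limitations

We do not treat Adam or $1/\sqrt n$ attention scores, and we report no experiments. Theorem 2 leaves the line $\gamma=0$ open for carries with $d>0$ other than the shift. Its necessity statements refer to Definition 1. We do not prove that training converges as $N\to\infty$.

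At finite width, every spectrum has an atom of mass at least $1/n$, so the order of limits matters. In particular, Theorem 3 does not say that the two networks have equal capacity.

## B Notation and Mathematical Tools

Constants $C$ do not depend on $N$ or on the loop position. We write $\Lambda=\Lambda_N$ and $\Xi=\Xi_N$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm and $|\cdot|$ is the $L^2$ norm. Coefficient vectors $a\in\mathbb R^N$ carry the Euclidean norm.

By the definition of $\Lambda_k$, any Hilbert-space vectors $y_r$ indexed by $k$ consecutive integers satisfy

$$\int\Big|\sum_r\lambda^ry_r\Big|^2d\mu(\lambda)\le\Lambda_k\sum_r|y_r|^2. \tag{2}$$

**Lemma 5.** Let $\omega_N$ be the largest mass of an arc $B(\lambda,1/N)$ of angular radius $1/N$. Then $\Lambda\asymp N\omega_N$, and

$$\max\Big(N,\ C^{-1}N^2\int\mu(B(\lambda,1/N))\,d\mu(\lambda)\Big)\le\Xi\le N\Lambda.$$

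**Proof.** We have $|\sum_{r<N}e^{\mathrm ir\vartheta}|\ge N\cos1$ for $|\vartheta|\le1/N$. Testing (2) on $y_r=\bar\lambda_0^r$ gives $\Lambda\ge N\omega_N\cos^21$. The identity $\Xi=\iint|\sum_r(\lambda\bar\lambda')^r|^2d\mu\,d\mu$ gives the integral bound, and $N\le\operatorname{tr}R_N^2\le\Lambda\operatorname{tr}R_N$.

Next, $\Lambda$ is the norm of the operator on $L^2(\mu)$ with kernel $\sum_{r<N}(\lambda\bar\lambda')^r$. As a quadratic form, this operator is dominated by twice the Fejér kernel of order $2N$. That kernel lies between $0$ and $CN/(1+N^2\vartheta^2)$, so Schur's test gives $\Lambda\le CN\omega_N$. ∎

We also use two standard Gaussian facts. Let $\mathcal I_j$ be isometries from a Hilbert space onto independent centered Gaussian spaces. Let $F$ be a $C^1$ function of finitely many variables $g_k=\mathcal I_{j_k}Y_k$, with polynomially bounded derivatives. Put $\nabla_jF=\sum_{k:j_k=j}(\partial_kF)Y_k$. Gaussian integration by parts and the $L^p$ Poincaré inequality (Pisier, 1986) give

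$$\mathcal I_j^*F=\mathbb E\nabla_jF,\qquad \|F-\mathbb EF\|_p\le C_p\sum_j\|\nabla_jF\|_p. \tag{3}$$

## C Training Dynamics at Infinite Width

### C.1 Widthwise limit

Let $b_i$ be the backward signal at the output of a branch. Set $q_i=W_Ob_i$ and $w=D\Phi(h)^*q$. Backpropagation through the branch is

$$b_i\leftarrow b_i+c\sum_j\Big(\frac{W_j^{\mathsf T}w_i^j}{\nu_i}-\frac{\langle h_i^j,w_i^j\rangle}{\nu_i^2}x_i\Big).$$

For an MLP, $w=\mathrm{MS}(\phi'(\mathrm{MS}\,h)\,\mathrm{MS}\,q)$. For attention, put $\dot A_{ii'}=A_{ii'}\langle q_i,h^V_{i'}-u_i\rangle$. Then $w^V=A^{\mathsf T}q$, $w^Q=\dot Ah^K$ and $w^K=\dot A^{\mathsf T}h^Q$. The gradients are sums over loops and tokens:

$$\nabla_{W_O}f=c\sum u\otimes b,\qquad \nabla_{W_j}f=c\sum w^j\otimes\hat x. \tag{4}$$

From now on $j$ ranges over all matrices. A matrix *reads* a residual vector $Y\in\{\hat x,b\}$ when we form $W_jY$. It *writes* a hidden vector when its transpose is applied. We use $h$ for a generic read result, including $q$, and $u$ for a generic written vector, including $w^j$. **No matrix both reads and writes in the same forward or backward pass.**

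By (4), $\widehat G=\mathbf U\mathbf D\mathbf Y^*$. The columns of $\mathbf U$ and $\mathbf Y$ are the written and read vectors divided by $\sqrt\Lambda$, and the diagonal matrix $\mathbf D$ contains loss derivatives times $\pi_{tt'}$. With the continuous function $\psi_1(z)=(\psi(z)-\psi(0))/z$,

$$\widehat G\psi(\widehat G^*\widehat G)=\mathbf U\big[\psi(0)\mathbf D+\mathbf D\mathbf Y^*\psi_1(\widehat G^*\widehat G)\widehat G^*\mathbf U\mathbf D\big]\mathbf Y^*. \tag{5}$$

Polynomial approximation of $\psi_1$ shows that the bracket is a continuous function of $\mathbf D$ and the Gram matrices.

A *limit system* consists of a real Hilbert space $\mathcal H$ with an orthogonal operator $S$, a probability space, and the following maps:

- isometries $\mathcal I_j:\mathcal H\to L^2$ onto independent centered Gaussian spaces;
- isometries $J_0:\mathbb R^{n_0+1}\to\mathcal H$ and $J_j:\mathcal K_j\to\mathcal H$, with $\mathcal K_j\subset L^2$ closed, such that $J_j^*S^kJ_{j'}=\mathbb 1_{j=j'}\,\hat\mu(k)\,\mathrm{Id}$, including for the index $0$.

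We run the network in this system with

$$W_{j,0}=\mathcal I_j+J_j^*.$$

The columns of $U$ and the vector $v$ are the images of the standard basis under $J_0$. Hidden vectors are random variables, and $\mathrm{MS}$ subtracts the expectation.

**Lemma 6 (Width limit).** Fix $N$ and a routine. Take any limit system in which every vector written by matrix $j$ lies in $\mathcal K_j$. The inner products among residual vectors, and those among hidden vectors, converge in probability to their values in this system.

**Proof.** By (5), the computation consists of finitely many operations of four types:

- multiplication by $S^{\pm1}$;
- linear combination, with coefficients continuous in earlier inner products;
- a continuous coordinatewise map of linear growth, applied to hidden vectors;
- a read or write by an initial matrix.

We reveal each initial matrix only on finitely many residual and hidden queries, whose limits $E_{j,k}$ and $F_{j,k}$ are orthonormal in $k$. We maintain three properties.

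1. Each computed vector is within $o_{\mathbb P}(1)$ of one determined by $U$, $v$ and the revealed products.
2. All residual inner products $\langle S^kx,x'\rangle$ converge to their limit values. The joint empirical law of the hidden vectors converges in quadratic Wasserstein distance. Queries and revealed products are included.
3. Each limiting residual vector is a combination of vectors $S^pJ_0a$ and $S^pJ_jF_{j,k}$. Each limiting hidden vector is a function of the variables $\mathcal I_jE_{j,k}$.

These hold initially and are preserved by the first three types of operation. For a read or write, expand the limit of the argument in the earlier queries. Since $\|W_{j,0}\|_{\rm op}=O_{\mathbb P}(1)$, no query is needed if the remainder is zero. Otherwise the normalized remainder becomes a new query $E$ or $F$.

Using the same letters for the finite-width queries, Gaussian conditioning gives

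$$W_jE=\sum_k\langle W_j^{\mathsf T}F_{j,k},E\rangle F_{j,k}+g+o_{\mathbb P}(1),\qquad W_j^{\mathsf T}F=\sum_k\langle W_jE_{j,k},F\rangle E_{j,k}+g+o_{\mathbb P}(1),$$

where $g$ is a fresh standard Gaussian vector.

By property 3, $J_j^*E$ lies in the span of the $F_{j,k}$, and $\mathcal I_jE$ is independent of all earlier hidden variables. The first sum therefore corresponds to $J_j^*E$, and $g$ to $\mathcal I_jE$.

Likewise, $\mathcal I_j^*F$ lies in the span of the $E_{j,k}$, and every $S^pJ_jF$ is orthogonal to all earlier residual vectors. The second sum corresponds to $\mathcal I_j^*F$. Since $\langle S^pg,g\rangle\to\hat\mu(p)$, the vector $g$ corresponds to $J_jF$. ∎

We work in the following *canonical* system. Let $\mathcal K$ be the $L^2$ space of countably many independent Gaussians. Let $\mathcal H$ consist of the square-integrable functions $X(\lambda)$, with respect to $\mu$, that take values in the complexification of $\mathbb R^{n_0+1}\oplus\bigoplus_j\mathcal K$ and satisfy $X(\bar\lambda)=\overline{X(\lambda)}$.

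The operator $S$ multiplies by $\lambda$, and $J_j$ embeds the $j$-th summand as constant functions. Since $\mathcal H$ is separable, disjoint sets of Gaussian coordinates supply the $\mathcal I_j$. All read results and written vectors are centered.

### C.2 The shift

**Proof of Theorem 3.** We construct a limit system for the untied network inside the canonical one. Start with $\mathcal H^0=J_0\mathbb R^{n_0+1}$. For $0\le r<N$, let $\mathcal K_r^p$ be the centered square-integrable functions of the variables $\mathcal I_jS^ry$, over all $j$ and $y\in\mathcal H^p$. Set

$$\mathcal H^{p+1}=\mathcal H^0+\sum_{j,r}S^{-r}J_j\mathcal K_r^p.$$

We claim that the spaces $S^r\mathcal H^p$, $0\le r<N$, are mutually orthogonal. This holds for $p=0$. If it holds for $p$, the spaces $\mathcal K_r^p$ are independent and centered, hence orthogonal. For $u\in\mathcal K_k^p$ and $u'\in\mathcal K_{k'}^p$,

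$$\langle S^{r-k}J_ju,S^{r'-k'}J_ju'\rangle=\hat\mu(r-k-r'+k')\langle u,u'\rangle.$$

This vanishes unless $k=k'$ and $r=r'$, which proves the claim for $p+1$.

Let $\mathcal H^\infty$ and $\mathcal K_r^\infty$ be the closures of the increasing unions. The maps

$$\mathcal I_{j,r}=\mathcal I_jS^r|_{\mathcal H^\infty},\qquad J_{j,r}=S^{-r}J_j|_{\mathcal K_r^\infty}$$

form a limit system on $\mathcal H^\infty$ with identity carry and one matrix for each pair $(j,r)$.

Since $J_j^*S^{r-k}J_j=\mathbb 1_{r=k}\,\mathrm{Id}$, the operator $W_{j,0}S^r$ maps $\mathcal H^\infty$ into $\mathcal K_r^\infty$ and equals $\mathcal I_{j,r}+J_{j,r}^*$ there. Its adjoint maps $\mathcal K_r^\infty$ into $\mathcal H^\infty$, because $\mathcal I_j^*\mathcal K_r^\infty\subset S^r\mathcal H^\infty$.

While the trained matrices keep this block form, loop $r$ reads vectors of $S^r\mathcal H^\infty$ and writes vectors of $\mathcal K_r^\infty$. It therefore computes the $r$-th untied stack, rotated by $S^r$. By (4), the shared gradient is the direct sum of the untied gradients over the blocks $S^r\mathcal H^\infty\to\mathcal K_r^\infty$. The update (1) acts blockwise, and $\Lambda=1$. Induction over steps and Lemma 6 finish the proof. ∎

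### C.3 The equations of one pass

A *family* lists one variable over the loops $r=0,\dots,N-1$, with its pass, branch, token and matrix fixed. Matrices of size $N\times N$ act on the loop index. We use the norms

$$\|Y\|_{\rm av}^2=\frac1N\sum_r|Y_r|^2,\qquad \|Y\|_{\rm fr}=\sup_{|a|\le1}|a^{\mathsf T}Y|,\qquad\text{where } a^{\mathsf T}Y=\sum_ra_rY_r.$$

Write $\Delta_j=W_{j,t}-W_{j,0}$. Let $X$ be a family of states or backward signals. Every pass has the form

$$X=X^0+\sum_u T\,(cDJ_ju+z),\qquad h=g+e,\qquad g=\mathcal I_jY,\qquad e=(J_j^*+\Delta_j)Y, \tag{6}$$

$$z=cD(\mathcal I_j^*+\Delta_j^*)u-cD^2\langle h^j,w^j\rangle x. \tag{7}$$

The notation is as follows.

- The sum runs over the families written in this pass at the same token.
- The last term of (7) occurs only in backward passes.
- The source $X_r^0$ is $S^rU\zeta_i$ forward and $S^rv\,\mathbb 1_{i=m}$ backward.
- The letter $D$ denotes the identity or $\operatorname{diag}(1/\nu_r)$, as appropriate. Read families have the form $Y=DX$.
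- $(Ty)_r=\sum_{r'}S^{r-r'}y_{r'}$, where $r'<r$ or $r'\le r$ forward, and $r'>r$ or $r'\ge r$ backward.

If matrix $j$ reads in this pass, then $J_j^*X=\sum J_j^*Tz$. We call $\mathcal I_j^*u$ and $\langle h^j,w^j\rangle$ the *reaction terms*. In estimates at one position, a symbol such as $|e|$ means the sum over the tokens and matrices there.

**Lemma 7.** The reaction terms at a position vanish if $e=0$ there. At initialization, $e=0$, $z=0$ and $f_0=0$.

**Proof.** If $e=0$, the forward variables are functions of the Gaussian spaces of the input matrices, so $\mathcal I_O^*u=0$. The variable $q=\mathcal I_Ob$ is centered and independent of those spaces. Hence $\dot A=0$, and each $w^j$ has conditional mean zero given them. This proves the first statement.

At initialization $\Delta_j=0$. If $z=0$ at all earlier positions of a pass, then $e=0$ at the current one, so induction applies. The output vanishes because $x$ has no component along any $S^kv$. ∎

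For $\beta\ge1$, let $\Omega$ be diagonal with entries $\exp(-\beta r/N)$ forward and $\exp(-\beta(N-1-r)/N)$ backward. Put $\theta^2=1/N+1/\beta$, so that $\sum_{k\ge0}\exp(-\beta k/N)\le\theta^2N$. Then

$$\|\Omega TJ_ju\|_{\rm av}\le\theta\sqrt{N\Lambda}\,\|\Omega u\|_{\rm av},\quad \|\Omega J_j^*Tz\|_{\rm av}\le\theta\sqrt{N\Lambda}\,\|\Omega z\|_{\rm av},\quad \|\Omega Tz\|_{\rm av}\le\theta^2N\|\Omega z\|_{\rm av}. \tag{8}$$

The first bound follows by applying (2) at each $r$ and summing. The second is the adjoint of the first with the direction reversed. The third is Young's inequality.

## D Proofs of the Classification

### D.1 Initialization

**Proof of Theorem 1.** Since $|\hat x|\le1$, forward writes are bounded. Lemma 7 and (2) give

$$|y_i^{r+k}-y_i^r|^2\le Cc^2k\Lambda_k,$$

and all states are bounded by $C+Cc\sqrt{N\Lambda}$. Backward writes satisfy $|w|\le C|b|$, so $|b|^2\le C+Cc^2\Lambda\sum|b|^2$, with the sum over later positions. Gronwall's inequality gives stability whenever $c^2N\Lambda=O(1)$. This proves part 1 and the upper bounds in part 3.

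For the lower bounds, fix an MLP branch and a token with $\zeta_i\neq0$. Let $x_r$ be its input in loop $r$. By (3),

$$\mathcal I_I^*u_r=\rho_rx_r,\qquad \rho_r=\mathbb E\phi'(h_r)/\nu_r.$$

If the states are bounded, then $\rho_r\ge1/C$. Define isometries $V_k$ from $L^2(\mu^{k+1})$ into the complexification of $\mathcal H$ by

$$V_0\lambda_0^p=S^pU\zeta_i/|\zeta_i|,\qquad V_k(\lambda_k^pF)=S^pJ_O\mathcal I_IV_{k-1}F.$$

Iterating (6) gives

$$V_k^*x_r=|\zeta_i|c^k\sum_{0\le r_1<\dots<r_k<r}\rho_{r_1}\cdots\rho_{r_k}\,\lambda_0^{r_1}\lambda_1^{r_2-r_1}\cdots\lambda_k^{r-r_k}.$$

Each monomial has degree $r<N$. When all variables lie in one arc of radius $1/N$, the arguments of the monomials are within $1$ of a common angle. Using Lemma 5 and $\omega_N\ge1/(CN)$,

$$|x_{N-1}|^2\ge C_k^{-1}\omega_N^{k+1}(cN)^{2k}\ge C_k^{-1}N^{-1}(c^2N\Lambda)^k.$$

If $\alpha<1-d/2$, then $c^2N\Lambda\ge N^{\delta_0}$ infinitely often, for some $\delta_0>0$. Taking $k>1/\delta_0$ contradicts boundedness and proves part 2.

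For part 3, apply $V_1^*$ to the increment:

$$|y_i^{r+k}-y_i^r|^2\ge c^2|\zeta_i|^2\sum_{r\le r_1,r_2<r+k}\rho_{r_1}\rho_{r_2}\,\hat\mu(r_1-r_2)^2\ge c^2\Xi_k/C.$$

Both bounds are of order $(k/N)^{2-d}$. ∎

The same projections bound the gradient. Let $\zeta_m\ne0$. In (4), apply $V_0^*\mathcal I_I^*$ to $u$ and project $b$ onto the span of the $S^kv$. When initialization is stable, this gives

$$\|\nabla_{W_O}f_0\|_{\rm F}^2\ge c^2|\zeta_m|^2\sum_{r,r'}\rho_r\rho_{r'}\,\hat\mu(r-r')^2\ge c^2\Xi/C. \tag{9}$$

### D.2 Stability during training

The main difficulty is to show that training does not increase the alignment between loops beyond $\Lambda$.

Freeze all scalar coefficients, and regard each hidden family as a function of the Gaussian families $g$ in (6). Fix $\delta_0>0$. Call a random $N\times N$ matrix *tame* if it equals $\operatorname{diag}(\xi)+R$, where for every $p<\infty$,

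$$\max_r\|\xi_r\|_p\le C_p,\qquad \big\|\,\|R\|_{\rm op}\big\|_p\le N^{-\delta_0+o(1)}.$$

Since $\max_r|\xi_r|$ is $N^{o(1)}$ in every $L^p$, tame matrices are closed under sums, products and transposes. A tame $P$ satisfies $\|Pa\|_p\le C_p|a|$ for deterministic $a$.

**Proposition 8.** Put $\varepsilon=\max(c\Lambda,N^{-\gamma})$. Suppose that $cN\varepsilon=O(1)$ and $\varepsilon=O(N^{-\delta_0})$. For any carry, every pass of every routine has the following properties.

**(a)** Each residual family satisfies $\|X\|_{\rm fr}\le C\sqrt\Lambda$. Uniformly in $\lambda$,
$$|X_r(\lambda)|\le C,\qquad |\lambda^{-r}X_r(\lambda)-\lambda^{-r'}X_{r'}(\lambda)|\le C\sqrt{|r-r'|/N}.$$
Apart from its $\mathbb R^{n_0+1}$ component, $X(\lambda)=\sum_uB_u(\lambda)J_ju$, with matrices satisfying $\int|B_ua|^2d\mu\le Cc^2N\Lambda|a|^2$.

**(b)** Each correction is $e=\sum_u\Gamma_uu$, over families written in earlier passes. Here $\|\Gamma_u\|_{\rm op}\le C\varepsilon$, and the rows of $\Gamma_u$ have norm at most $C\varepsilon/\sqrt\Lambda$.

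**(c)** All Jacobians $\partial h/\partial g$ and $\partial u/\partial g$ are tame.

**(d)** For every $p<\infty$, $\|a^{\mathsf T}u\|_p\le C_p\sqrt\Lambda\,|a|$ and $\|e_r\|_p\le C_p\varepsilon$.

Moreover, $\|\widehat G_t\|_{\rm op}\le C$ and $\|\Delta_j\|_{\rm op}\le Cs$.

**Proof.** The hypotheses give $c^2N\Lambda=O(1)$. Since writes are centered, (d) follows from (a)–(c) and (3).

We induct over passes, calling the current one *new* and the earlier ones *old*. By (a) and (d) for old passes, the factors $\mathbf U,\mathbf D,\mathbf Y$ in (5) are bounded. Hence

$$\Delta_j=\sum_{u,Y}\sum_{r,r'}K^{uY}_{rr'}\,u_r\otimes Y_{r'},\qquad \|K^{uY}\|_{\rm op}\le Cs/\Lambda, \tag{10}$$

over old families written and read by $j$. This gives the last assertion.

*Representation.* A matrix that writes in the new pass has only old reads. By (3), (7) and (10), each new $z$ therefore equals $\sum MX'$, over old residual families $X'$ and deterministic matrices $M$. Substituting in (6) gives $B_u=cTD$ for new $u$ and $B_u=\sum TMB'_u$ for old $u$. For a new read $Y=DX$,

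$$\Gamma_u=D\int B_u\,d\mu+\sum_{Y'}\operatorname{Gram}(Y,Y')\,(K^{uY'})^{\mathsf T}, \tag{11}$$

where $u$ and $Y'$ are old. These relations define $M$, $B$ and $\Gamma$ row by row along the pass.

Let $\mathcal A\subset\mathbb R^N$ be the union of the ball of radius $\Lambda^{-1/2}$ and the coordinate segments of radius one. Let $Z\ge1$ be the smallest number such that all new $X$ and $\Gamma$ satisfy

$$|a^{\mathsf T}\Omega X|\le Z,\qquad |\Gamma^{\mathsf T}\Omega a|\le Z\varepsilon/\sqrt\Lambda\qquad(a\in\mathcal A).$$

This number is finite for each $N$. We show that $Z\le C+C\theta Z$, with $C$ independent of $\beta$. The definition and (d) for old passes give, for new reads,

$$\|\Omega\Gamma\|_{\rm op}\le Z\varepsilon,\qquad \|\Omega_rg_r\|_p\le C_pZ,\qquad \|\Omega_re_r\|_p\le C_pZ\varepsilon.$$

*Hidden variables.* A new write has differential

$$du=\sum_{h\text{ new}}\operatorname{diag}(\xi)\,dh+\sum_{h\text{ old}}\operatorname{diag}(\xi')\,dh.$$

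The entries $\xi$ are attention weights or values of $\phi'$, so they are bounded. The second sum occurs only backward. Its entries are $\phi''(h)q$ or entries of $\dot A$, so $\|\Omega_r\xi'_r\|_p\le C_pZ$.

For new $g$, the Jacobian $\partial u/\partial g$ is $\operatorname{diag}(\xi)$. For old $g$,

$$\Omega\frac{\partial u}{\partial g}=\sum\operatorname{diag}(\xi)\,\Omega\Gamma\frac{\partial u'}{\partial g}+\sum_{h\text{ old}}\operatorname{diag}(\Omega\xi')\Big(\mathbb 1_{h,g}\,\mathrm{Id}+\sum\Gamma\frac{\partial u'}{\partial g}\Big), \tag{12}$$

where all $u'$ are old and $\mathbb 1_{h,g}$ indicates that $g$ is the Gaussian part of $h$. Thus (12) is $Z$ times a tame matrix. Apply the Poincaré inequality in (3), using the definition of $Z$ for new reads and (a) for old ones:

$$\|\Omega u\|_{\rm fr}\le CZ\sqrt\Lambda. \tag{13}$$

Next consider a backward pass, with $q=g^O+e^O$ and a forward read $h=g+e$ at the same position. Let $F(z)$ be $z$, $z\phi'(z)$ or $\phi''(z)$. Since $g^O$ is centered and independent of $g$,

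$$\Omega_r\big|\mathbb E[F(h_r)q_r]\big|=\Omega_r\big|\mathbb E[F(h_r)e^O_r]+\mathbb E[(F(h_r)-F(g_r))g^O_r]\big|\le CZ\varepsilon. \tag{14}$$

This bounds $\Omega_r|\dot A|$ and every $\Omega_r|\langle h^j,w^j\rangle|$ by $CZ\varepsilon$.

To bound $\mathcal I_j^*u$, take expectations in (12) for a family $g$ of the matrix $j$ that writes $u$. Each term containing $\Gamma$ has expectation of operator norm at most $CZ\varepsilon$. This follows by testing on two deterministic vectors and using Cauchy–Schwarz and tameness. The identity term occurs only for a backward MLP write, because $w^Q$, $w^K$ and $w^V$ depend on $h^K$, $h^Q$ and $q$, respectively. It is bounded by (14) with $F=\phi''$.

Finally, (10), (13) and (d) bound the weighted coefficient matrices of $\Delta_j^*u$ by $CZ\Lambda\cdot s/\Lambda$. Together,

$$\|\Omega M\|_{\rm op}\le CZc\varepsilon\le CZ/N. \tag{15}$$

*Residual variables.* For $a\in\mathcal A$, put $\tilde a(\lambda)=\Omega^{-1}T(\lambda)^{\mathsf T}\Omega a$. Then

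$$\int|\tilde a|^2d\mu\le\theta^2N.$$

For $a$ in the ball, apply (2) to each entry and sum the geometric series. For a coordinate vector, sum it directly.

At fixed $\lambda$, an old family has $\|X'(\lambda)\|_{\rm fr}\le C\sqrt N$ by (a). Hence (6), (13) and (15) give

$$|a^{\mathsf T}\Omega X|\le C+C\theta\sqrt N\big(cZ\sqrt\Lambda+Z/\sqrt N\big)\le C+C\theta Z.$$

For a unit vector $a'$, the first term of (11) satisfies

$$\Big|a^{\mathsf T}\Omega D\int TMB'_u\,a'\,d\mu\Big|\le C\theta\sqrt N\cdot\frac ZN\cdot c\sqrt{N\Lambda}\le C\theta Z\varepsilon/\sqrt\Lambda.$$

The second term is at most $(C+C\theta Z)\sqrt\Lambda\cdot s/\Lambda$. Therefore $Z\le C+C\theta Z$. A large fixed $\beta$ gives $Z\le2C$ for all large $N$.

Removing $\Omega$ now costs a constant. We obtain (b) and the first bound in (a), and (12) gives (c). By (13) and (15), each family $cDJ_ju+z(\lambda)$ has $\|\cdot\|_{\rm fr}$ at most $C/\sqrt N$. Summing it over an interval of loops, with unimodular coefficients, gives the pointwise bounds in (a). The bound on $B_u$ follows from (2) for new $u$, and from $\|T(\lambda)M\|_{\rm op}\le C$ for old $u$. ∎

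**Lemma 9.** Under the assumptions of Theorem 2, suppose that $\gamma\ge0$ and $\alpha+\gamma\ge1$. Then the parameterization is stable and $\|\Delta_j\|_{\rm op}\le Cs$. The constants are uniform for $\eta\le1$.

**Proof.** If $d>0$ and $\gamma>0$, then $c\Lambda=O(N^{-d/2})$, and Proposition 8 applies.

Otherwise $cN=O(1)$, and we induct over steps. If the matrices have bounded operator norms, forward writes are bounded. Thus $|x|\le C+CcN$ and $|b|\le C(1+Cc)^{NL}$. When $d=0$, (4) gives $\|\widetilde G\|_{\rm op}\le CN/\Lambda\le C$. For the shift, $\widetilde G$ is a direct sum of bounded blocks by Appendix C.2. In both cases the next update is $O(s)$.

In all cases, (4) bounds the trace norm of $\nabla_Wf$ by $CcN$. The linearized response is therefore $O(cNs)=O(1)$. ∎

### D.3 Output response

**Lemma 10.** In the setting of Lemma 9, $|f_t-f_0|\le CcNs$. If $\alpha+\gamma=1$, then uniformly in $N$ and $\eta\le1$,

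$$f_1-f_0=\sum_j\langle\nabla_{W_j}f_0,\Delta_j\rangle_{\rm F}+O(\eta^{3/2}).$$

**Proof.** In a trained forward pass, $|e|\le C|J_j^*x|+Cs$. By Lemma 7, $|z|\le Cc(|e|+s)$. The second bound in (8), summed over families, gives $\|\Omega e\|_{\rm av}\le C\theta\|\Omega e\|_{\rm av}+Cs$. Hence $\|e\|_{\rm av}\le Cs$.

Let $\delta x$ be the change in the state since initialization. By (2) and (6),

$$|\delta x|^2\le Cc^2\Lambda\sum_{\rm earlier}(|\delta x|^2+|e|^2)+C(cNs)^2.$$

Since $\Lambda\le N$, Gronwall's inequality gives $|\delta x|\le CcNs$, which proves the first claim.

Now let $\alpha+\gamma=1$, so $cNs=c_0\eta$ and $s\le\eta$. Subscripts denote the step, and $b,q,w$ are taken at step zero. Let $\dot x$ be the derivative of the normalization at $x_0$ in direction $\delta x$. Pairing the recursion for $\delta x$ with $b$ and telescoping gives the exact identity

$$f_1-f_0=c\sum_{\rm positions}\Big(\langle\Delta_Ob,u_1\rangle+\big\langle q,\ \Phi(h_1)-\Phi(h_0)-D\Phi(h_0)[W_{j,0}\dot x]\big\rangle\Big).$$

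The variable $q$ is centered and independent of the Gaussian spaces of the input matrices. The second inner product therefore equals

$$\big\langle q,\ \Phi(g_1+e_1)-\Phi(g_1)-D\Phi(h_0)[J_j^*\dot x]\big\rangle.$$

Replacing $\Phi(g_1+e_1)-\Phi(g_1)$ by $D\Phi(h_0)e_1$ costs at most $C|e_1|(|e_1|+|\delta x|)^{1/2}$. For attention, this holds because $\Phi$ has bounded second derivative on bounded subsets of $L^2$. For an MLP, use Hölder's inequality with exponents $4,4,2$, together with $\|F\|_4\le C\|F\|_2^{1/2}$ for a difference $F$ of values of $\phi'$.

Since $J_j^*x_0=0$, we have $J_j^*\dot x=J_j^*x_1/\nu_0$. Hence

$$e_1-J_j^*\dot x=\Delta_j\hat x_0+O\big((|e_1|+s)|\delta x|\big).$$

Replacing $u_1$ by $u_0$ costs $Cs(|e_1|+|\delta x|)$. All errors sum to $O(cNs\sqrt\eta)$. The remaining terms, $c\sum(\langle\Delta_Ob,u_0\rangle+\langle w^j,\Delta_j\hat x_0\rangle)$, form the stated pairing by (4). ∎

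**Proof of Theorem 2.** Lemma 9 gives sufficiency for stability. For necessity, take one SGD step with loss $f(\zeta)$, where $\zeta_m\ne0$. Then $\Delta_j=-s(c\Lambda)^{-1}\nabla_{W_j}f_0$.

By (9), the linearized response has magnitude at least $sc\,\Xi/(C\Lambda)\asymp cNs$. Stability thus requires $\alpha+\gamma\ge1$. An operator norm is at least the squared Frobenius norm divided by the trace norm, so $\|\Delta_O\|_{\rm op}\ge s\,\Xi/(CN\Lambda)\asymp s$. Stability thus also requires $\gamma\ge0$.

In the stable region, Lemma 10 gives triviality when $\alpha+\gamma>1$. When $\alpha+\gamma=1$, it gives $|f_1-f_0|\ge\eta/C-C\eta^{3/2}$ for the step above, which is positive for a small fixed $\eta$. ∎

## E Proofs for the Intermediate Dimensions

### E.1 Additive energy

We use the following consequence of the Balog–Szemerédi and Freiman theorems (see Tao and Vu, 2006). For each $\sigma>0$ there is a $K$ with this property. If a finite set $E\subset\mathbb Z$ has at least $\sigma|E|^3$ solutions of $i_1+i_2=i_3+i_4$, then some $E'\subset E$ with $|E'|\ge|E|/K$ lies in a generalized arithmetic progression of rank at most $K$ and volume at most $K|E|$. In particular, its iterated sumsets satisfy

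$$|kE'-kE'|\le K(2k)^K|E|\qquad(k\ge1). \tag{16}$$

**Lemma 11.** Let $0<d<1$, and suppose that $\mu(I)\le C|I|^d$ for all arcs. Then $\sum_{|k|<N}\hat\mu(k)^4=o(N^{1-d})$.

**Proof.** Notation in this proof is local. It suffices to consider powers of two. Suppose that the sum is at least $\tau N^{1-d}$ for infinitely many such $N$, and call these scales *bad*. Constants may depend on $\tau$.

*Structure at one bad scale.* Cut the circle into $N$ equal arcs, with masses $p_i\le CN^{-d}$. Bounding the sum by the Fejér kernel, as in Lemma 5, gives

$$\tau N^{1-d}\le\sum_{|k|<2N}\frac{CN}{1+\operatorname{dist}(k,N\mathbb Z)^2}\sum_{i_1+i_2-i_3-i_4=k}p_{i_1}p_{i_2}p_{i_3}p_{i_4}\le CN\|p*p\|_2^2.$$

Let $E=\{i:p_i\ge\sigma N^{-d}\}$. Deleting the entries outside $E$ changes $\|p*p\|_2$ by at most $2\sqrt\sigma N^{-d/2}$. For small fixed $\sigma$, the set $E$ therefore has at least $N^{3d}/C$ additive quadruples. Since $|E|\le N^d/\sigma$, we get $|E|\asymp N^d$.

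Choose $E'$ as in (16), and let $G_N$ be the union of its arcs. Then $\mu(G_N)\ge c_1>0$. Every interval of length $R\ge1$ contains at most $CR^d$ points of $E'$.

*Many scales at once.* Take $H$ bad scales with large consecutive ratios. By Cauchy–Schwarz,

$$\sum_{N,N'}\mu(G_N\cap G_{N'})\ge c_1^2H^2.$$

Thus at least $c_1^2H^2/2$ ordered pairs intersect in mass at least $c_1^2/2$. Given $\ell$, a large $H$ provides one scale $N$ with $\ell$ smaller partners $N'$ of this kind.

Fix this $N$ and its set $E'$. For each partner, at least $N^d/C$ arcs of $G_N$ lie in the $O(N'^d)$ arcs of $G_{N'}$. Some block of $R=N/N'$ consecutive integers therefore contains at least $c_2R^d$ points of $E'$.

We obtain lengths $R_1<\dots<R_\ell<R_{\ell+1}=N$ and sets $E_i\subset E'$ with $\operatorname{diam}E_i<R_i$ and $|E_i|\ge c_2R_i^d$. We can make $R_1$ and the consecutive ratios as large as we wish. By the upper counting bound, $q_i=\operatorname{diam}E_i\ge c_3R_i$.

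*A large sumset.* Put $k_0=\lceil2/c_3\rceil$, let $P$ be a positive integer, and require $R_{i+1}\ge k_0PR_i$. Set

$$A_i=\{0,k_0q_i,\dots,(P-1)k_0q_i\},\qquad B_1=E_1.$$

Let $B_{i+1}$ be a maximal $k_0PR_i$-separated subset of $E_{i+1}$. Then $|B_{i+1}|\ge c_4(R_{i+1}/(PR_i))^d$.

Consider $B_1+A_1+B_2+\dots+A_\ell+B_{\ell+1}$. By induction, the partial sum through $B_i$ has diameter less than $2R_i\le k_0q_i$, and the partial sum through $A_i$ has diameter less than $k_0PR_i$. The gaps of each new summand exceed the preceding diameter, so all sums are distinct. Their number is at least

$$c_2(c_4P^{1-d})^\ell N^d.$$

The constants do not depend on $P$ or $\ell$. Since $d<1$, we can fix $P$ with $c_4P^{1-d}\ge2$. The sumset lies in a translate of $kE'-kE'$ with $k=\ell+1+\ell k_0P$. By (16), $2^\ell\le C\ell^K$, which fails for large $\ell$. ∎

### E.2 Comparison with the linear activation

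**Proof of Theorem 4, part 1.** Run both networks in the canonical system. Primes on network variables denote the network with activation $z/2$, and $\delta$ denotes a difference between the runs. Proposition 8 applies to both. Together with Lemma 7, it shows that the reaction terms and $J_j^*Y$ are $O(\varepsilon)$ at each position.

Every primed hidden variable lies in the Gaussian space $\mathcal G$ spanned by the ranges of the $\mathcal I_j$. Write $\chi(z)=\phi(z)-z/2$, with derivative $\dot\chi$. For MLP writes, define the *defect*

$$u^\circ=\mathrm{MS}\,\chi(h')\quad\text{(forward)},\qquad u^\circ=\mathrm{MS}(\dot\chi(h')q')\quad\text{(backward)}.$$

For attention, set $u^\circ=0$. A defect is an even function of the Gaussians, so it is orthogonal to $\mathcal G$. For writes, we redefine $\delta u=u-u'-u^\circ$.

*The defects cancel across loops.* Let $\varrho_{rr'}$ be the largest absolute covariance between a Gaussian argument of $u_r^\circ$ and one of $u_{r'}^\circ$. Proposition 8(a) and the bounded matrix norms give $\varrho_{rr'}\le C$ and $\sum_{r'}\varrho_{rr'}^2\le C\Lambda$.

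Multiply these cross-covariances by a parameter in $[0,1]$. The covariance of the two defects vanishes at parameter zero. So does its first derivative, because the gradient of an even function has mean zero. Gaussian integration by parts bounds its second derivative by $C\varrho_{rr'}^2$. Hence $|\langle u_r^\circ,u_{r'}^\circ\rangle|\le C\varrho_{rr'}^2$, and Schur's test gives $\|u^\circ\|_{\rm fr}\le C\sqrt\Lambda$.

For bounded scalars $a_r$ and any $\tau>0$, split the pairs according to whether $|\hat\mu(r-r')|\le\tau$:

$$\int\Big|\sum_ra_r\lambda^{\pm r}u_r^\circ\Big|^2d\mu\le C\sum_{r,r'}|\hat\mu(r-r')|\varrho_{rr'}^2\le C\tau N\Lambda+\frac{CN}{\tau^4}\sum_{|k|<N}\hat\mu(k)^4. \tag{17}$$

By Lemma 11, the left side is $o(N\Lambda)$. In particular, $cTDJ_ju^\circ=o(1)$ uniformly over positions.

The defects also cancel in the gradient:

$$\Big\|\sum_ru_r^\circ\otimes Y'_r\Big\|_{\rm F}=o(\sqrt{N\Lambda}). \tag{18}$$

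To see this, write $Y'=D'X'$ and replace $\lambda^{-r}X'_r(\lambda)$ by its first value on each of $H$ nearly equal blocks of loops. By Proposition 8(a) and the bound on $\|u^\circ\|_{\rm fr}$, this costs $C\sqrt{N\Lambda/H}$. Each block then contributes $o(\sqrt{N\Lambda})$, by (17) and the pointwise bound on $X'$. Let $N\to\infty$ and then $H\to\infty$.

*Induction.* We prove for successive passes and updates that

$$\max_r|\delta X_r|=o(1),\qquad \|\delta e\|_{\rm av}=o(\varepsilon),\qquad \|\delta u\|_{\rm av}=o(1),\qquad \|\delta\Delta_j\|_{\rm F}=o\big(\varepsilon\sqrt{N/\Lambda}\big). \tag{19}$$

For a new pass, let

$$\mathcal E=\sum\big(\|\Omega\,\delta X\|_{\rm av}+\varepsilon^{-1}\|\Omega J_j^*\delta X\|_{\rm av}\big),$$

summed over its residual families and the matrices that read in it. Any operator $P$ satisfies $\|PY\|_{\rm av}\le\|P\|_{\rm F}\|Y\|_{\rm fr}/\sqrt N$. Therefore $\delta\Delta_jY$ and $\delta\Delta_j^*u$ have average norm $o(\varepsilon)$.

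Now $\delta e=(J_j^*+\Delta'_j)\delta Y+\delta\Delta_jY$. The normalization is Lipschitz and $J_j^*X'=O(\varepsilon)$, so

$$\|\Omega\,\delta g\|_{\rm av}\le C\mathcal E,\qquad \|\Omega\,\delta e\|_{\rm av}\le\varepsilon(C\mathcal E+o(1)).$$

At each position, $|\delta u|\le C(|\delta g|+\varepsilon)$. For a backward MLP write, this uses Hölder's inequality and $\|\delta h\|_4\le C(|\delta g|+\varepsilon)$. Differences from the old forward pass are covered by (19). Thus $\|\Omega\,\delta u\|_{\rm av}\le C\mathcal E+o(1)$.

The reaction terms of the two runs differ by at most $C(|\delta e|+\varepsilon|\delta g|)$. We check this in three steps.

1. Replace each argument $g+e$ by $g+e'\in\mathcal G$. This costs $C|\delta e|$. Attention and forward MLP writes are locally Lipschitz in $L^2$. For a backward MLP write, pair with a unit Gaussian or with $h$, and use Cauchy–Schwarz with the bounded moments of $g+e'$.
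2. For arguments in $\mathcal G$, parity removes $\chi$ from both reaction terms. They now equal their values for the activation $z/2$.
3. Replace $g$ by $g'$. The Gaussian spaces of different matrices are orthogonal, so every nonzero term contains a factor $e'=O(\varepsilon)$. This replacement costs $C\varepsilon|\delta g|$.

Since $\Delta'_j$ has range in $\mathcal G$, its adjoint annihilates $u^\circ$. Hence $\Delta_j^*u-\Delta_j'^*u'=\delta\Delta_j^*u+\Delta_j'^*\delta u$. In a backward pass, $\delta D=o(1)$ by (19). Substituting in (7),

$$\|\Omega\,\delta z\|_{\rm av}\le c\varepsilon(C\mathcal E+o(1)).$$

Subtract the two copies of (6), and apply (8) and (17). This gives $\mathcal E\le C\theta\mathcal E+o(1)$, so $\mathcal E=o(1)$ for a large fixed $\beta$. The second and third claims in (19) follow. The first follows from

$$|\delta X_r|\le C\sum\big(c\sqrt{N\Lambda}\,\|\delta u\|_{\rm av}+N\|\delta z\|_{\rm av}\big)+o(1).$$

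For an update, the outputs, and hence the loss derivatives, differ by $o(1)$. We have

$$u\otimes Y-u'\otimes Y'=u\otimes\delta Y+\delta u\otimes Y'+u^\circ\otimes Y',$$

and any two families satisfy

$$\Big\|\sum_ru_r\otimes Y_r\Big\|_{\rm F}\le\sqrt N\min\big(\|u\|_{\rm fr}\|Y\|_{\rm av},\ \|u\|_{\rm av}\|Y\|_{\rm fr}\big).$$

Together with (18), these give $\|\delta\widehat G\|_{\rm F}=o(\sqrt{N/\Lambda})$.

The map $G\mapsto G\psi(G^*G)$ is Lipschitz in Frobenius norm on sets of bounded operator norm. Indeed, self-adjoint matrices satisfy $\|F(A)-F(B)\|_{\rm F}\le\operatorname{Lip}(F)\|A-B\|_{\rm F}$, and we apply this to $F(z)=z\psi(z^2)$ and the dilations $\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$. This proves the last claim in (19).

Thus $f_t-f_t'\to0$. The function $f'_t$ is odd in $\zeta$, because normalization is odd and attention weights are even. ∎

**Proof of Theorem 4, part 2.** For both carries, $\hat\mu$ takes only the values $0$ and $1$. Fix an MLP branch, and put

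$$G_r=\mathcal I_IS^rU\zeta_m/|\zeta_m|,\qquad \Psi=\sum_r(G_r^2-1)\otimes S^rv.$$

Then $\|\Psi\|_{\rm F}^2=2\sum_{r,r'}\hat\mu(r-r')^3=2\Xi$. At initialization, on either input $\pm\zeta$, Gaussian integration by parts at the last token gives

$$\langle u_r,G_{r'}^2-1\rangle=\mathbb E\phi''(h_r)\,|\zeta_m|^2\,\hat\mu(r-r')^2/\nu_r^2.$$

The variance of $h_r$ lies in a compact subset of $(0,1]$. The even parts of GELU and SiLU increase strictly on $(0,\infty)$, so

$$\mathbb E\phi''(h_r)=\mathbb E[h_r\phi'(h_r)]/\mathbb Eh_r^2\ge1/C.$$

By (4) and Lemma 7, $\langle\nabla_{W_O}f_0(\pm\zeta),\Psi\rangle_{\rm F}\ge c\,\Xi/C$. Hence

$$\|\nabla_{W_O}f_0(\zeta)+\nabla_{W_O}f_0(-\zeta)\|_{\rm F}^2\ge c^2\Xi/C.$$

Take one SGD step with loss $f(\zeta)+f(-\zeta)$. Lemma 10 gives $|f_1(\zeta)+f_1(-\zeta)|\ge\eta/C-C\eta^{3/2}$, which is positive for a small fixed $\eta$. ∎
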